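# On the exact form of the one-sided Barlow–Jacka–Yor inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the largest possible probability that a locally square integrable martingale $M$, started at zero, reaches a level $z>0$ while $[M]+\langle M^{\mathrm d}\rangle$ does not exceed $L$. With $s=z/\sqrt L$, it equals $e^{-s^2}$ up to $s=0.612\ldots$, and $2.544\ldots$ times the standard normal tail from there on. The same function is the limit of the best one-sided bound in the inequality of Dzhaparidze and van Zanten as their truncation level tends to zero, in discrete as well as in continuous time. If $M$ is quasi-left-continuous and the constraint holds almost surely, the Brownian reflection bound is valid without change.

*Keywords:* Locally square integrable martingale; Bernstein inequality; Reflection principle; Best constant; Extremal martingale

## 1. Introduction

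Tail bounds for martingales are usually derived from exponential supermartingales. This method often gives the right exponent, but it does not tell how large the probability in question can actually be. For a continuous local martingale $M$ with $M_0=0$ the answer is classical. Write $S_t=\sup_{t'\le t}M_{t'}$, and let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail function. A time change and the reflection principle give

$$P(S_\tau\ge z,\ \langle M\rangle_\tau\le L)\le 2\bar\Phi(z/\sqrt L) \tag{1.1}$$

for every stopping time $\tau$ and all $z,L>0$, and Brownian motion attains the bound.

Dzhaparidze and van Zanten (2001) found processes that can take the place of $\langle M\rangle$ when $M$ is locally square integrable and has jumps of arbitrary size. For $a\ge0$ they put

$$H^a_t=\langle M\rangle_t+\sum_{t'\le t}(\Delta M_{t'})^2\,1_{\{|\Delta M_{t'}|>a\}}$$

and proved that $M^*_t=\sup_{t'\le t}|M_{t'}|$ satisfies

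$$P(M^*_\tau\ge z,\ H^a_\tau\le L)\le 2\exp\Big(-\frac{z^2}{2L}\,\psi\Big(\frac{az}{L}\Big)\Big),\qquad \psi(x)=\frac2{x^2}\int_0^x\log(1+y)\,dy. \tag{1.2}$$

For $a=0$ we have $H^0=[M]+\langle M^{\mathrm d}\rangle$, where $M^{\mathrm d}$ is the purely discontinuous part of $M$. The bound is then $2e^{-z^2/(2L)}$, a result of Barlow et al. (1986). Thus the exponential bound for continuous martingales survives arbitrary jumps, provided that time is measured by $H^0$.

We ask what becomes of the reflection principle (1.1) on this clock. What is the largest value of $P(S_\tau\ge z,\ H^0_\tau\le L)$?

The answer has a closed form. Let $s_0=0.612\ldots$ be the positive root of $\phi(s)=2s\bar\Phi(s)$, and put

$$B(s)=\begin{cases}e^{-s^2},&0\le s\le s_0,\\ C\,\bar\Phi(s),&s\ge s_0,\end{cases}\qquad C=\frac{e^{-s_0^2}}{\bar\Phi(s_0)}=2.544\ldots \tag{1.3}$$

Our main result, Theorem 3.2, is that every locally square integrable martingale starting from zero satisfies

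$$P(S_\tau\ge z,\ H^0_\tau\le L)\le B(z/\sqrt L), \tag{1.4}$$

and that equality is attained for every $z$ and $L$. So jumps can multiply the Brownian crossing probability by at most $C/2=1.272\ldots$, and they can do exactly that at every level $z\ge s_0\sqrt L$. For $z=3\sqrt L$ the Brownian value is $0.0027$, the exact bound is $0.0034$, and the one-sided exponential bound is $0.0111$.

The extremal martingale is a Brownian motion until it meets a square-root boundary. It then moves towards $z$ at constant speed, the drift being compensated by the risk of one large downward jump. On the event in (1.4) it does not jump at all.

Three further results are proved in Section 3. First, $C$ is also the best constant in the comparison of the two-sided probability with the two-sided normal tail (Corollary 3.3). Second, for martingales in discrete time, where $H^0=[M]+\langle M\rangle$ counts small steps twice, the best one-sided bound is $e^{-z^2/L}$ if and only if $z^2\le L$ (Theorem 3.4). Third, for $a>0$ the best one-sided bound with $H^a$ differs from $B(z/\sqrt L)$ by $O((a/\sqrt L)^{2/5})$, in discrete and in continuous time (Theorem 3.5).

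Section 4 treats quasi-left-continuous martingales. For these we find, for every $k\ge1$, the best constant $C(k)$ in

$$P(S_\tau\ge z)\le C(k)\bar\Phi(z/\sqrt L)+kP(H^0_\tau>L).$$

It follows that the bound $2\bar\Phi(z/\sqrt L)$ holds for such martingales whenever $H^0_\tau\le L$ almost surely.

Earlier improvements of (1.2) concern the variance process or the exponent. The discrete-time case $a=0$ appears in Bercu and Touati (2008). Delyon (2009) replaced $[M]+\langle M\rangle$ by $([M]+2\langle M\rangle)/3$. Bercu and Touati (2019) treated a family of weights, and raised the discrete-time exponent for $[M]+\langle M\rangle$ to $8z^2/(9L)$. Fan et al. (2017) replaced $H^a$ by a smaller one-sided process. Howard et al. (2020) give a unified account of such exponential bounds.

Comparisons with binomial, Poisson or normal tails, up to a constant factor, were obtained by Bentkus (2004) and Pinelis (2006) under boundedness conditions on the differences. Exact results are rarer. Bentkus and Dzindzalieta (2015) found the best constant for weighted Rademacher sums. The problem closest to ours is that of Nazarov et al. (2022), on dyadic martingales with bounded square function. There the extremal function is found exactly on an initial interval, and up to a constant factor for large arguments. We know of no earlier determination of the best bound in (1.4). Our method, the construction of a special supermartingale, is that of Dubins and Savage (1965) and of Burkholder; see Osękowski (2012).

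We use the notation of Jacod and Shiryaev (1987). Unless stated otherwise, $M$ is a càdlàg locally square integrable martingale with $M_0=0$, continuous part $M^{\mathrm c}$, jump measure $\mu$ and compensator $\nu$. Stopping times may be infinite, with $S_\infty$, $M^*_\infty$ and $H^a_\infty$ defined as limits.

## 2. Bounded supermartingales

Call a nonincreasing function $b:\mathbb R\to(0,1]$ a *profile* if $b=1$ on $(-\infty,0]$, $b$ has a Lipschitz derivative, and $sb'(s)$ is bounded. With a profile we associate the function

$$U(x,\ell)=b(x/\sqrt\ell)\quad(\ell>0),\qquad U(x,\ell)=0\quad(\ell\le0).$$

Here $x$ stands for the distance to the level $z$, and $\ell$ for the part of $L$ that is still unused. The three conditions of the following theorem correspond to the continuous part of $M$, its totally inaccessible jumps, and its jumps at predictable times. The error term $\varepsilon$ will be needed only in Theorem 3.5.

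**Theorem 2.1.** *Let $b$ be a profile with infimum $\beta$. Let $a,\varepsilon\ge0$, $\delta>0$ and $h(y)=y^21_{\{|y|>a\}}$. Suppose that the following hold for every $\ell\ge\delta$.*

(A) *$\frac12U_{xx}(x,\ell)\le U_\ell(x,\ell)$ for almost every $x$.*

(B) *For all $x$ and $y$,*
$$U(x-y,\ell-h(y))\le U(x,\ell)-yU_x(x,\ell)+y^2\big(U_\ell(x,\ell)+\varepsilon\big).$$

(C) *For all $x$ and every random variable $\xi$ with mean zero and finite variance $v$,*
$$E\,U(x-\xi,\ell-h(\xi))\le U(x,\ell+v)+\varepsilon v.$$

*Then for every stopping time $\tau$ and all $z,L>0$*

$$(1-\beta)P(S_\tau\ge z,\ H^a_\tau\le L)+\beta P(H^a_\tau\le L)\le b\big(z/\sqrt{L+\delta}\big)+\varepsilon L. \tag{2.1}$$

*Condition* (A) *may be omitted if $M^{\mathrm c}=0$, and condition* (C) *if $M$ is quasi-left-continuous.*

**Proof.** Put $X=z-M$, $R=L+\delta-H^a$ and $Z=U(X,R)1_{\{R\ge\delta\}}$. We first show that

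$$EZ_T\le Z_0+\varepsilon L \tag{2.2}$$

for every bounded stopping time $T$.

By localization we may take $M$ square integrable. Since $Z$ is nonnegative and vanishes after $\inf\{t:H^a_t>L\}$, we may assume that $T$ does not exceed this time. Then $R_-\ge\delta$ on $[0,T]$. Conditions (A)–(C) are preserved when $U$ is convolved in $x$ with a smooth, compactly supported probability density. Such convolutions approximate $U$ uniformly on $\{\ell\ge\delta\}$. So we may also assume that $U$ is smooth on $\{\ell>0\}$, with $U_x$, $U_{xx}$ and $U_\ell$ bounded on $\{\ell\ge\delta\}$.

Let $v=\Delta\langle M\rangle$. The continuous part of the increasing process $H^a$ is $\langle M^{\mathrm c}\rangle+(1_{\{v=0\}}y^2)*\nu$. Evaluate all derivatives at $(X_-,R_-)$ and put $D=\Delta Z+U_x\Delta M$. Itô's formula gives

$$Z_T-Z_0=-\int_0^TU_x\,dM+\int_0^T\big(\tfrac12U_{xx}-U_\ell\big)\,d\langle M^{\mathrm c}\rangle-(1_{\{v=0\}}U_\ell\,y^2)*\nu_T+\sum_{t\le T}D_t. \tag{2.3}$$

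A last jump taking $R$ below $\delta$ causes no difficulty, because the value of $Z$ after that jump enters both sides in the same way. We have $|D_t|\le\text{const}\cdot((\Delta M_t)^2+v_t)+1_{\{t=T\}}$, so the sum is absolutely integrable.

The first term on the right of (2.3) has mean zero, and the second is nonpositive by (A). By (B), the sum of $D_t$ over the times with $v_t=0$ is at most $(1_{\{v=0\}}(U_\ell+\varepsilon)y^2)*\mu_T$. Together with the third term, its expectation is therefore at most $\varepsilon E\,(1_{\{v=0\}}y^2)*\nu_T$.

The set $\{v>0\}$ is a countable disjoint union of graphs of predictable times, and it is evanescent if $M$ is quasi-left-continuous. At each of these times, given the strict past, $\Delta M$ has mean zero and variance $v$. If $R_--v\ge\delta$, condition (C) with $\ell=R_--v$ shows that the conditional mean of $D$ is at most $\varepsilon v$. Otherwise $Z$ drops to zero, and the conditional mean of $D$ is nonpositive. Altogether,

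$$EZ_T-Z_0\le\varepsilon E\Big[(1_{\{v=0\}}y^2)*\nu_T+\sum_{t\le T}v_t1_{\{H^a_{t-}+v_t\le L\}}\Big]\le\varepsilon L,$$

which is (2.2).

Now apply (2.2) with $z'\in(0,z)$ in place of $z$, and with $T=\tau\wedge n\wedge\inf\{t:M_t>z'\}$. On $\{H^a_\tau\le L\}$ we have $Z_T\ge\beta$. If in addition $S_\tau\ge z$, then $Z_T=1$ for all large $n$. Letting $n\to\infty$ and then $z'\uparrow z$ proves (2.1). □

We turn to the function $B$. Put

$$w(s)=\frac{\phi(s)}{2s}-\bar\Phi(s),\qquad\text{so that}\qquad w'(s)=\tfrac12\phi(s)(1-s^{-2}). \tag{2.4}$$

Thus $w$ decreases from $+\infty$ on $(0,1]$ and increases to $0$ on $[1,\infty)$. It has a single zero $s_0$, and $s_0<1$. Since $\phi(0.6)/1.2>0.277$ and $\bar\Phi(0.6)<0.275$, we have $s_0>0.6$. In particular $s_0^2>1/3$. The derivative of $e^{-s^2}/\bar\Phi(s)$ has the sign of $w(s)$, and hence

$$C=\max_{s\ge0}\frac{e^{-s^2}}{\bar\Phi(s)},\qquad B\le C\bar\Phi\ \text{ on }[0,\infty). \tag{2.5}$$

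The two pieces of $B$ are tangent at $s_0$, so $B$, extended by $1$ to the left, is a profile. We shall treat it together with a second profile,

$$B^{\mathrm d}(s)=e^{-s^2}\quad(0\le s\le1),\qquad B^{\mathrm d}(s)=e^{1-2s}\quad(s\ge1).$$

For either choice of $b$ let $m=-b'/b$. This function is continuous and nondecreasing, and

$$m(s)\le2s\qquad(s\ge0). \tag{2.6}$$

For $B^{\mathrm d}$ we have $m(s)=2\min(s,1)$. For $B$ and $s>s_0$ we have $m=\phi/\bar\Phi$ and $m'=m(m-s)$. Moreover $m(m-s)\le1$, because $1-m(m-s)$ is the variance of a standard normal variable conditioned to exceed $s$. Consequently, for $b=B$,

$$m(s)\le\tfrac43s\quad(s\ge\tfrac32),\qquad m(s)\le2\quad(s\le\tfrac32). \tag{2.7}$$

Fix $s>0$. The value of $U$ after a jump of size $y$ from the point $(s,1)$ is

$$f(y)=U(s-y,\,1-y^2).$$

The main observation is that $\sqrt f$ is concave between zero and the point where $f$ reaches its supremum. Put $y_*=\min(s,1/s)$ and

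$$g(y)=\begin{cases}\sqrt{b(s)}\,\big(1+\tfrac12m(s)y\big),&y<0,\\ \sqrt{f(y)},&0\le y<y_*,\\ \sqrt{f(y_*-)},&y\ge y_*.\end{cases}$$

**Lemma 2.2.** *Let $b=B$ or $b=B^{\mathrm d}$.*

(i) *The function $g$ is concave and nondecreasing, and $f\le g^2$ on $[0,\infty)$. If $s>1$, then $\sup f=b(\sqrt{s^2-1})$.*

(ii) *If $m(s)\le2$, then $f\le(g^+)^2$ on $\mathbb R$.*

(iii) *If $m(s)\le\frac43s$, then $f(y)\le b(s)\big(1+m(s)y+\frac38s\,m(s)y^2\big)$ for all $y$.*

**Proof.** For $|y|\ge1$ we have $f(y)=0$. For $|y|<1$ we have $f(y)=b(\sigma)$, where

$$c=\sqrt{1-y^2},\qquad\sigma=\frac{s-y}{c},\qquad\sigma'=-\frac{1-sy}{c^3}.$$

(i) On $[0,y_*)$ the function $\sigma$ is positive and decreasing. If $s\le1$, it tends to $0$ at $y_*$. If $s>1$, it attains its minimum $\sqrt{s^2-1}$ there. In both cases $f(y_*-)=\sup f$. Also, $g$ is continuously differentiable on $(-\infty,y_*)$. It remains to show that $g''\le0$ on $(0,y_*)$, apart from the one point where the formula for $b(\sigma)$ may change.

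Put $\theta=y\sigma/c$. Then $1-\theta=(1-sy)/c^2$, so $0\le\theta\le1$, and

$$c\sigma'=-(1-\theta),\qquad c^2\sigma\sigma''=\sigma^2-\theta(2-3\theta).$$

With $m$ and $m'$ evaluated at $\sigma$, we obtain

$$-\frac{2g''}{g}=\Big(m'-\frac{m^2}2\Big)\sigma'^2+m\sigma''=\frac{m}{c^2\sigma}\,Q,$$

where

$$Q=\sigma\Big(\frac{m'}m-\frac m2\Big)(1-\theta)^2+\sigma^2-\theta(2-3\theta).$$

There are three cases.

- Where $b(\sigma)=e^{-\sigma^2}$, we have $m=2\sigma$ and $Q=(1-2\theta)^2+\sigma^2\theta(2-\theta)\ge0$.
- Where $b(\sigma)=C\bar\Phi(\sigma)$, the coefficient of $(1-\theta)^2$ is $\sigma(m/2-\sigma)$, which is nonpositive by (2.6). Since $\theta(2-3\theta)\le1/3$, we get $Q\ge\sigma m/2-1/3\ge s_0^2-1/3>0$.
- Where $b(\sigma)=e^{1-2\sigma}$, we have $\sigma\ge1$ and $Q=\sigma(\sigma-(1-\theta)^2)-\theta(2-3\theta)\ge2\theta^2$.

This proves (i). In the rest of the proof $m$ means $m(s)$.

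(ii) Only $y=-\eta$ with $0<\eta<1$ needs attention. Then $\sigma>s$, and since $\log b$ is concave,

$$f(y)\le b(s)e^{-m(\sigma-s)}. \tag{2.8}$$

Expanding $1/c$ in powers of $\eta$ gives

$$\sigma-s=\eta+\sum_{i\ge1}\gamma_i\,(s\eta^{2i}+\eta^{2i+1}),\qquad\gamma_i=\prod_{j=1}^i\frac{2j-1}{2j}\ge\frac1{2i}. \tag{2.9}$$

By assumption and (2.6), $m/2\le\min(s,1)$. Comparing coefficients, we find

$$\sigma-s\ge\sum_{j\ge1}\frac{(m/2)^{j-1}\eta^j}{j}=-\frac2m\log\Big(1-\frac{m\eta}2\Big).$$

Hence $f(y)\le b(s)(1-m\eta/2)^2=g(y)^2$, and $g(y)>0$.

(iii) We use the following inequality of Bercu and Touati (2019):

$$\exp\big(x-\tfrac9{32}x^2\big)\le q(x):=1+x+\tfrac9{32}x^2,\qquad x\in\mathbb R.$$

It holds because $q>0$ and the derivative of $\log q(x)-x+\frac9{32}x^2$ is $x(1+\frac98x)^2/(8q(x))$.

For $-1<y<0$, (2.8) and (2.9) give $f(y)\le b(s)\exp(my-\frac12smy^2)$. As $\frac12sm\ge\frac9{32}m^2$, this is at most $b(s)q(my)$. The same bound is trivial for $y\le-1$. For $y\ge0$, part (i) gives $f(y)\le b(s)(1+my/2)^2\le b(s)q(my)$. Finally, $\frac9{32}m^2\le\frac38sm$. □

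**Theorem 2.3.** *Let $a=\varepsilon=0$. For every $\ell>0$, the profile $B$ satisfies* (A), (B) *and* (C), *and the profile $B^{\mathrm d}$ satisfies* (B) *and* (C).

**Proof.** By scaling it suffices to consider $(x,\ell)=(s,1)$. The conditions are trivial for $s\le0$, so let $s>0$. At this point $U_x=-m(s)b(s)$ and $U_\ell=\frac12s\,m(s)b(s)$.

Condition (A) says that $B''+sB'\le0$. The left side equals $2(s^2-1)e^{-s^2}$ on $(0,s_0)$ and vanishes on $(s_0,\infty)$, so (A) holds. Conditions (B) and (C) read

$$f(y)\le b(s)\big(1+m(s)y+\tfrac12s\,m(s)y^2\big),\qquad Ef(\xi)\le U(s,1+v).$$

We may assume $v>0$. We distinguish two cases.

*Case 1: $b=B^{\mathrm d}$, or $b=B$ and $s\le3/2$.* Here $m(s)\le2$. Lemma 2.2(i) and (ii) give $f(y)\le b(s)(1+m(s)y/2)^2$, and (B) follows from (2.6).

To prove (C), let

$$A=\sup_y\frac{g(y)}{\sqrt{1+y^2/v}}.$$

The concave function $g$ lies below the convex function $A\sqrt{1+y^2/v}$, so some affine function $\alpha_0+\alpha_1y$ lies between them. We have $\alpha_0\ge g(0)>0$, and evaluation at $y=\alpha_1v/\alpha_0$ shows that $\alpha_0^2+\alpha_1^2v\le A^2$. Therefore

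$$Ef(\xi)\le E(\alpha_0+\alpha_1\xi)^2\le A^2=\sup_{0\le y<y_*}f(y)\,\frac v{v+y^2}. \tag{2.10}$$

The last equality holds because $g$ is nondecreasing and is constant from $y_*$ on.

Inequality (2.6) is equivalent to $U_x^2\le4UU_\ell$. Fix $y\in[0,y_*)$ and put $\kappa=v+y^2$. For $0\le t\le1$,

$$\frac d{dt}\log U(s-ty,\,1+v-t\kappa)\le-y\frac{U_x}U-\frac\kappa4\Big(\frac{U_x}U\Big)^2\le\frac{y^2}\kappa.$$

Hence $f(y)e^{-y^2/\kappa}\le U(s,1+v)$. Since $v/(v+y^2)=1-y^2/\kappa\le e^{-y^2/\kappa}$, condition (C) follows from (2.10).

*Case 2: $b=B$ and $s>3/2$.* By (2.7), Lemma 2.2(iii) applies. It gives (B), and also

$$Ef(\xi)\le U(s,1)+\tfrac34vU_\ell(s,1). \tag{2.11}$$

Put $v_*=1/(s^2-1)$. By Lemma 2.2(i), $\sup f=U(s,1+v_*)$, which settles (C) for $v\ge v_*$. By (2.11), it remains to show that

$$F(v)=U(s,1+v)-U(s,1)-\tfrac34vU_\ell(s,1)$$

is nonnegative on $[0,v_*]$.

For $1\le\ell\le1+v_*$ we have $s/\sqrt\ell>1>s_0$, so $U_\ell(s,\ell)=\frac12Cs\,\ell^{-3/2}\phi(s/\sqrt\ell)$. This is a unimodal function of $\ell$. As $F(0)=0$ and $F'(0)>0$, the function $F$ first increases and then possibly decreases. It is therefore enough to check that $F(v_*)\ge0$.

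Let $\rho=\sqrt{1-s^{-2}}$. We have $\phi(x)\ge\phi(s)(1+\frac12(s^2-x^2))$. The concave function $\frac12(s^2-x^2)$ takes the values $\frac12$ and $0$ at the ends of $[\rho s,s]$, so its average there is at least $\frac14$. This interval has length $1/(s(1+\rho))$. Thus

$$\frac{F(v_*)}C=\int_{\rho s}^s\phi(x)\,dx-\frac{3\phi(s)}{8\rho^2s}\ge\frac{\phi(s)}s\Big(\frac5{4(1+\rho)}-\frac3{8\rho^2}\Big).$$

The right side is positive, because $10\rho^2>3(1+\rho)$ for $\rho\ge\sqrt5/3$. □

## 3. Locally square integrable martingales

Throughout this section and the next, $z,L>0$ and $s=z/\sqrt L$. We begin with the martingales that will turn out to be extremal.

**Example 3.1.** Let $W$ be a Brownian motion and let $0<r\le\min(s,s_0)$. Put

$$T_r=\inf\{t\in[0,L):z-W_t\le r\sqrt{L-t}\},$$

with $T_r=L$ if there is no such $t$. The process $\bar\Phi((z-W_t)/\sqrt{L-t})$ is a bounded martingale on $[0,L)$, and on $\{T_r=L\}$ it tends to zero almost surely. Optional stopping gives

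$$P(T_r<L)=\bar\Phi(s)/\bar\Phi(r). \tag{3.1}$$

Let $M=W$ up to time $T_r$. If $\ell=L-T_r>0$, let $M$ from then on rise at speed $r/\sqrt\ell$ and jump by $-\sqrt\ell/r$ at rate $r^2/\ell$. Stop $M$ at its first jump or at time $L$, whichever comes first.

The drift compensates the jump, and $d\langle M\rangle_t=dt$ until $M$ is stopped. So $M$ is a square integrable, quasi-left-continuous martingale. Given that the second phase starts, it is completed without a jump with probability $e^{-r^2}$. In that case $M_L=z$ and $H^0_L=\langle M\rangle_L=L$. If the jump occurs, then $H^0_L\ge T_r+\ell/r^2>L$. Consequently,

$$P(S_L\ge z,\ H^0_L\le L)=e^{-r^2}\,\bar\Phi(s)/\bar\Phi(r). \tag{3.2}$$

**Theorem 3.2.** *For every locally square integrable martingale $M$ with $M_0=0$ and every stopping time $\tau$,*

$$P\big(S_\tau\ge z,\ [M]_\tau+\langle M^{\mathrm d}\rangle_\tau\le L\big)\le B(z/\sqrt L).$$

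*For all $z,L>0$, equality is attained by a square integrable martingale with at most one jump.*

**Proof.** By Theorem 2.3 we may apply Theorem 2.1 with $b=B$, $a=\varepsilon=\beta=0$ and any $\delta>0$. Letting $\delta\downarrow0$ gives the inequality. Equality follows from (3.2) with $r=\min(s,s_0)$. □

The two-sided problem is thereby determined up to a relative error that decays very quickly.

**Corollary 3.3.** *Let $\Pi^*(s)$ be the supremum of $P(M^*_\tau\ge z,\ H^0_\tau\le L)$ over all $M$ and $\tau$ as in Theorem* 3.2. *Then $\Pi^*(s)\le2B(s)$, and for $s>s_0$*

$$\Pi^*(s)\ge2B(s)\Big(1-\frac{\bar\Phi(2s-s_0)}{\bar\Phi(s_0)}\Big). \tag{3.3}$$

*In particular, $C$ is the smallest constant such that*

$$P(M^*_\tau\ge z,\ H^0_\tau\le L)\le C\,P(|W_L|\ge z)$$

*for all $M$, $\tau$, $z$ and $L$.*

**Proof.** For the upper bound apply Theorem 3.2 to $M$ and $-M$.

For the lower bound let $T^+$ and $T^-$ be the times $T_{s_0}$ of Example 3.1 for $W$ and $-W$, and let $p=\bar\Phi(s)/\bar\Phi(s_0)$. Since $s>s_0$, these times cannot coincide before $L$. At $T^+\wedge T^-$ start the second phase in the direction of the nearer of $\pm z$. The resulting martingale realizes the event with probability $e^{-s_0^2}P(T^+\wedge T^-<L)$.

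At time $t=T^-<L$ we have $(z-W_t)/\sqrt{L-t}\ge2s-s_0$. By (3.1) and the strong Markov property,

$$P(T^-<T^+<L)\le p\,\bar\Phi(2s-s_0)/\bar\Phi(s_0).$$

The same holds with the signs exchanged, and inclusion–exclusion gives (3.3). The last assertion follows from (2.5), and from (3.3) as $s\to\infty$. □

For $s\ge2$ the two bounds for $\Pi^*(s)$ differ by less than $0.14$ per cent.

In discrete time, the second phase of Example 3.1 can be imitated as follows. Suppose that the distance to the level is $x>0$ and that $H^0$ may still increase by $\ell>0$. For $n>x^2/\ell$, take up to $n$ steps, each equal to

$$\frac xn\ \text{ with probability }1-\frac{x^2}{n\ell},\qquad-\Big(\frac\ell x-\frac xn\Big)\ \text{ with probability }\frac{x^2}{n\ell}, \tag{3.4}$$

and stop after the first downward step. The steps have mean zero and variance $\ell/n-x^2/n^2$, so each upward step adds exactly $\ell/n$ to $H^0$. The level is reached within the allowance with probability $(1-x^2/(n\ell))^n$, which tends to $e^{-x^2/\ell}$.

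**Theorem 3.4.** *If $M$ is purely discontinuous, in particular if it is a martingale in discrete time, then*

$$P\big(S_\tau\ge z,\ [M]_\tau+\langle M\rangle_\tau\le L\big)\le B^{\mathrm d}(z/\sqrt L).$$

*The supremum of the left side over discrete-time martingales equals $e^{-z^2/L}$ if $z^2\le L$, and is strictly larger than $e^{-z^2/L}$ if $z^2>L$.*

**Proof.** The inequality follows from Theorems 2.1 and 2.3, since (A) is not needed. For $s\le1$, the scheme (3.4) with $(x,\ell)=(z,L)$ shows that it cannot be improved.

Let $s>1$ and $\theta=(1-s^{-2})/2$, and run the same scheme. With probability tending to $1-e^{-\theta s^2}$, a downward step occurs among the first $\theta n$ steps. After it,

$$H^0\le\theta L+L^2/z^2=(1-\theta)L,$$

and the distance to the level is at most $z+L/z$. In that case start (3.4) again with $\ell=\theta L$. The probability of the event then has lower limit at least

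$$e^{-s^2}+(1-e^{-\theta s^2})\exp\big(-(s+1/s)^2/\theta\big)>e^{-s^2}.\qquad\square$$

The bound $B^{\mathrm d}(s)$ is smaller than the bound $e^{-8s^2/9}$ of Bercu and Touati (2019) for $0<s<3/2$, and larger for $s>3/2$.

As soon as $a>0$, small steps are counted only once, and the Brownian phase can be imitated too. The function $B$ then governs discrete time as well.

**Theorem 3.5.** *Let $\Pi_a(z,L)$ be the supremum of $P(S_\tau\ge z,\ H^a_\tau\le L)$ over all $M$ and $\tau$ as in Theorem* 3.2, *and let $\Pi_a^{\mathrm{disc}}(z,L)$ be the supremum over discrete-time martingales. There is an absolute constant $K$ such that for all $a,z,L>0$*

$$B(z/\sqrt L)\le\Pi_a^{\mathrm{disc}}(z,L)\le\Pi_a(z,L)\le B(z/\sqrt L)+K(a/\sqrt L)^{2/5}.$$

**Proof.** For $s\le s_0$ the lower bound follows from (3.4), since $H^a\le H^0$.

Let $s>s_0$. Run a simple random walk with steps $\pm\sqrt{L/n}$, where $n\ge L/a^2$. After $j$ steps, $H^a=jL/n$. At the first $j<n$ with $z-M_j\le s_0\sqrt{L-jL/n}$, switch to (3.4), unless the level has already been reached. The conditional probability of success is then at least $(1-s_0^2/n)^n$. By Donsker's theorem and (3.1), the probability that such a $j$ exists has lower limit at least $\bar\Phi(s)/\bar\Phi(r)$ for every $r\in(0,s_0)$. Letting $n\to\infty$ and $r\uparrow s_0$ proves the lower bound.

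For the upper bound we may assume that $L=1$ and $a\le1$. Take $b=B$ and $\delta=2a^{2/5}$, so that $a^2\le\delta/2$. We have $U_\ell(x,\ell)=\ell^{-1}p(x/\sqrt\ell)$ with $p(t)=-tB'(t)/2$. The function $p$ is bounded and Lipschitz, and $tp'(t)$ is bounded. Hence there is an absolute constant $K_0$ such that, on $\{\ell\ge\delta/2\}$, the function $U_\ell$ is bounded by $K_0/\delta$ and is Lipschitz with constant $K_0\delta^{-3/2}$ in $x$ and $K_0\delta^{-2}$ in $\ell$. Put $\varepsilon_0=K_0a\delta^{-3/2}$ and let $\ell\ge\delta$.

Condition (B) holds with $\varepsilon=\varepsilon_0$. For $|y|>a$ this is Theorem 2.3. For $|y|\le a$, Taylor's formula and (A) give

$$U(x-y,\ell)-U(x,\ell)+yU_x(x,\ell)\le y^2\sup_{|x'-x|\le a}U_\ell(x',\ell)\le y^2\big(U_\ell(x,\ell)+\varepsilon_0\big).$$

Condition (C) holds with $\varepsilon=2\varepsilon_0$. If $v\le a\sqrt\delta$, taking expectations in (B) yields

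$$EU(x-\xi,\ell-h(\xi))\le U(x,\ell)+vU_\ell(x,\ell)+\varepsilon_0v\le U(x,\ell+v)+K_0\delta^{-2}v^2+\varepsilon_0v,$$

and $K_0\delta^{-2}v^2\le\varepsilon_0v$. If $v>a\sqrt\delta$, we use $0\le\xi^2-h(\xi)\le a^2$ and Theorem 2.3 to get

$$EU(x-\xi,\ell-h(\xi))\le EU(x-\xi,\ell-\xi^2)+K_0a^2/\delta\le U(x,\ell+v)+\varepsilon_0v.$$

Theorem 2.1 now gives $\Pi_a(z,1)\le U(z,1+\delta)+2\varepsilon_0$. Since $U(z,1+\delta)\le B(z)+\delta\sup p$, and both $\delta$ and $\varepsilon_0$ are constant multiples of $a^{2/5}$, the upper bound follows. □

Dzhaparidze and van Zanten (2001, Corollary 3.5) derived an asymptotic Bernstein inequality under a Lindeberg condition. Theorem 3.5 yields a sharp counterpart in which the jumps need to be small only on the event considered.

**Corollary 3.6.** *Let $M^n$ be any locally square integrable martingales starting from zero, with running suprema $S^n$ and stopping times $\tau_n$. If $a_n\downarrow0$, then*

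$$\limsup_{n\to\infty}P\Big(S^n_{\tau_n}\ge z,\ \langle M^n\rangle_{\tau_n}\le L,\ \sup_{t\le\tau_n}|\Delta M^n_t|\le a_n\Big)\le B(z/\sqrt L),$$

*and this bound is attained.*

**Proof.** On the event in question $H^{a_n}$ coincides with $\langle M^n\rangle$ at time $\tau_n$, so Theorem 3.5 applies. For equality, let every $M^n$ be the martingale of Example 3.1 with $r=\min(s,s_0)$. □

## 4. Quasi-left-continuous martingales

The martingale of Example 3.1 does better than Brownian motion by risking a jump that takes $H^0$ beyond $L$. When there are no jumps at predictable times, this is the only way to do better, and the gain can be related exactly to the risk. For $k\ge1$ define

$$C(k)=\max_{r\ge0}\frac{1-k(1-e^{-r^2})}{\bar\Phi(r)}. \tag{4.1}$$

By (2.5), $C(1)=C$. We need one more inequality for the normal distribution.

**Lemma 4.1.** *If $|y|<1$ and $x\ge\max(y,0)$, then*

$$\bar\Phi\Big(\frac{x-y}{\sqrt{1-y^2}}\Big)\le\bar\Phi(x)+\phi(x)\big(y+\tfrac12xy^2\big).$$

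**Proof.** Fix $y\ne0$ and put $c=\sqrt{1-y^2}$. For real $x$ let $G(x)$ be the right side minus the left side. Differentiation gives $G'(x)=\phi(x)(p(xy)-q(xy))$, where

$$p(u)=\frac1c\exp\Big(\frac12-\frac{(1-u)^2}{2c^2}\Big),\qquad q(u)=\frac{(1+u)^2+c^2}2.$$

We have $(\log p)''=-c^{-2}$ and

$$(\log q)''\ge-\frac{2(1+u)^2}{((1+u)^2+c^2)^2}\ge-\frac1{2c^2}.$$

So $\log(p/q)$ is concave, and $\{G'>0\}$ is an interval. This interval contains $y$, because

$$p(y^2)=c^{-1}e^{y^2/2}>1+y^2>q(y^2).$$

Since $G(\infty)=0$, it suffices to show that $G(\max(y,0))\ge0$.

For $y>0$ this value is $\bar\Phi(y)+\phi(y)(y+\frac12y^3)-\frac12$. As a function of $y$, it vanishes at $0$ and has derivative $\frac12\phi(y)y^2(1-y^2)\ge0$.

For $y<0$ we have

$$G(0)=\int_0^{|y|/c}\phi(t)\,dt-\phi(0)|y|=\phi(0)\int_0^{|y|/c}\big(e^{-t^2/2}-(1+t^2)^{-3/2}\big)\,dt.$$

The last integrand changes sign once on $(0,\infty)$, from positive to negative, and its integral over $(0,\infty)$ is $\sqrt{\pi/2}-1>0$. Hence $G(0)\ge0$. □

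**Theorem 4.2.** *Let $M$ be a quasi-left-continuous, locally square integrable martingale with $M_0=0$, and let $\tau$ be a stopping time.*

(i) *For every $k\ge1$,*

$$P(S_\tau\ge z)\le C(k)\,\bar\Phi(z/\sqrt L)+k\,P(H^0_\tau>L). \tag{4.2}$$

*For every $k\ge1$ and $z\ge s_0\sqrt L$, equality is attained within this class.*

(ii) *If $H^0_\tau\le L$ almost surely, then*

$$P(S_\tau\ge z)\le2\bar\Phi(z/\sqrt L)\qquad\text{for all }z>0.$$

*That is, $S_\tau$ is stochastically dominated by the maximum of Brownian motion on $[0,L]$.*

**Proof.** (i) Where the ratio in (4.1) is positive, its logarithmic derivative is

$$\frac{\phi(r)}{\bar\Phi(r)}-\frac{2rke^{-r^2}}{1-k+ke^{-r^2}}\le\frac{\phi(r)}{\bar\Phi(r)}-2r.$$

The left side is positive at $r=0$, and the right side is negative for $r>s_0$. So the maximum is attained at some $r\in(0,s_0]$. Put

$$b(x)=e^{-x^2}\quad(0\le x\le r),\qquad b(x)=\frac{C(k)\bar\Phi(x)+k-1}k\quad(x\ge r).$$

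The two pieces are tangent at $r$. Thus $b$, extended by $1$ to the left, is a profile with infimum $\beta=1-1/k$. By (4.1),

$$kb\le C(k)\bar\Phi+k-1\quad\text{on }[0,\infty). \tag{4.3}$$

Condition (A) holds as in Theorem 2.3. Condition (B), with $a=\varepsilon=0$, reduces by scaling to

$$U(x-y,1-y^2)\le b(x)-b'(x)\big(y+\tfrac12xy^2\big),\qquad x>0. \tag{4.4}$$

Suppose first that $|y|<1$ and $y\le x$, and put $\sigma=(x-y)/\sqrt{1-y^2}$. The ratio $-b'/\phi$ is nonnegative and nondecreasing on $[0,\infty)$: it is a multiple of $xe^{-x^2/2}$ up to $r<1$, and constant afterwards. Therefore

$$b(\sigma)-b(x)\le-\frac{b'(x)}{\phi(x)}\big(\bar\Phi(\sigma)-\bar\Phi(x)\big),$$

and (4.4) follows from Lemma 4.1.

If $x<y<1$, the left side of (4.4) equals $1$, as it does at $y=x$, while the right side is larger than at $y=x$.

If $|y|\ge1$, the left side vanishes, and the right side is at least $b(x)+b'(x)/(2x)$. This expression is zero for $x\le r$. For $x\ge r$ it equals $(k-1-C(k)w(x))/k$, with $w$ as in (2.4). It thus increases on $[r,1]$ and is positive on $[1,\infty)$. This proves (4.4).

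Theorem 2.1 applies without condition (C). Letting $\delta\downarrow0$ and using (4.3), we obtain

$$P(S_\tau\ge z,\ H^0_\tau\le L)+(k-1)P(H^0_\tau\le L)\le C(k)\bar\Phi(s)+k-1,$$

which implies (4.2).

For equality, take Example 3.1 with the present $r$ and $\tau=\infty$. After the jump, if it occurs, let $M$ continue as a Brownian motion, so that it reaches $z$ almost surely. Then

$$P(S_\infty\ge z)=\frac{\bar\Phi(s)}{\bar\Phi(r)},\qquad P(H^0_\infty>L)=(1-e^{-r^2})\frac{\bar\Phi(s)}{\bar\Phi(r)},$$

and (4.2) is an equality by the choice of $r$.

(ii) The maximizer $r$ satisfies $k(1-e^{-r^2})<1$, so it tends to zero as $k\to\infty$. Since $2\le C(k)\le1/\bar\Phi(r)$, we have $C(k)\to2$. Now let $k\to\infty$ in (4.2). □

**Remark 4.3.** Quasi-left-continuity cannot be dropped in Theorem 4.2. A single symmetric jump of size $\pm1$ at a fixed time has $H^0_\infty=2$ and reaches the level $1$ with probability $1/2$, whereas $2\bar\Phi(1/\sqrt2)=0.479\ldots$
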